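\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ave}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Entropy production from a one-bit signal: the case of generic linear systems and bounded detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The record of one coordinate of a linear Langevin system is symmetric under time reversal, and can be exactly the same in and out of equilibrium. We ask what happens when the coordinate is replaced by a single bit, which tells whether the state lies in an unknown bounded region of phase space. We prove the following for almost every linear system with non-degenerate noise in dimension $D\ge2$, and for every bounded measurable region of positive volume. Among all linear systems observed in this way, the autocorrelation of the bit determines the dimension, the drift and the noise, up to a linear change of coordinates and time reversal. Hence it determines the entropy production. No Markov process with even variables and detailed balance, linear or not, has this autocorrelation. The full law of the bit determines also the direction of time and the region. In particular the signal is always irreversible for $D\ge3$, while for $D=2$ it is reversible exactly when the region has one of two mirror symmetries. The key fact is that the autocorrelation has square-root branch points in complex time whose positions do not depend on the region. The genericity conditions are explicit. The results concern exact statistics and do not provide error estimates for finite data.
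\end{abstract}

\maketitle

\section{Introduction}

How much one can learn about a system from a scalar time series depends on the dynamics and on the instrument. For deterministic dynamics, Takens' theorem says that a generic smooth instrument is enough to reconstruct the phase space~\cite{takens}. For stochastic dynamics, Lucente, Baldassarri, Puglisi, Vulpiani and Viale~\cite{lucente} showed how badly inference can fail. A coordinate of a linear Langevin system is a scalar Gaussian process, and is therefore reversible~\cite{weiss,crisanti}. They exhibit two Brownian gyrators, one at equilibrium and one dissipating, whose first coordinates have the same law. To tell them apart they use additional data, taken at different temperatures.

Here we keep the linear dynamics and the single unperturbed record, and we change the instrument. Many instruments do not measure a coordinate. They respond when the system is in their field of view, as when particles are counted in a box. In the extreme case the output is one bit, inside or outside, and the observer knows neither the shape of the region nor the dimension of the space. What does such a record say about the distance from equilibrium?

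One may expect a lower bound on the entropy production at best, obtained from multi-time statistics, since the autocorrelation of a scalar signal is even in time. We find that, for almost every linear system, the autocorrelation already fixes the exact value. The instrument need not be smooth, generic or calibrated. Its response must be non-negative and bounded, and its field of view must be bounded in all directions of phase space. The last requirement is a real restriction, and the two gyrators of Ref.~\cite{lucente} show that it cannot be dropped.

Section~\ref{sec:example} explains the mechanism and works out the gyrator. In Section~\ref{sec:two} we state the genericity conditions and prove that the autocorrelation identifies the dynamics up to time reversal (Theorem~\ref{th:two}) and excludes detailed balance (Theorem~\ref{th:cm}). Section~\ref{sec:law} deals with the full law of the signal (Theorem~\ref{th:law}), and Section~\ref{sec:concl} contains the conclusions. Appendices~\ref{app:generic} and~\ref{app:algebra} give the algebraic part of the proof of Theorem~\ref{th:two}, and Appendix~\ref{app:law} proves Theorem~\ref{th:law}.

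\subsection{Brief review of related approaches}

Inference from correlation functions usually leads to inequalities. Cycle affinities and entropy production are bounded from below by the asymmetry of cross-correlations~\cite{ohga,raux,ma}. For a binary signal every two-time asymmetry vanishes, so these bounds are trivial. Time-symmetric data, such as power spectra~\cite{dechant} and waiting times~\cite{skinner}, can still give positive bounds. These results hold far beyond linear dynamics, but in general they do not determine the entropy production. Within linear models, the Gaussian obstruction has been avoided by response experiments, by changes of temperature~\cite{lucente,review}, or by a second observed channel~\cite{bi}.

It has long been known that higher-order correlations of a scalar signal can reveal irreversibility~\cite{steinberg,qianelson}, and that autocorrelations which are not positive mixtures of decaying exponentials exclude detailed balance (see e.g.~\cite{qianqian}). These are sufficient tests, and a symmetry of the apparatus can hide the asymmetry~\cite{exchange}. In our setting we show that the second test always succeeds, and we determine exactly when the first one does.

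The closest mathematical work is on scenery reconstruction. Matzinger and Lember~\cite{matzinger} recover a colouring of a cycle from the colours seen by a random walk. Gross~\cite{gross} recovers an open subset of a torus, with boundary of measure zero, from the visits of a Brownian motion whose drift has rationally independent components. There the dynamics is known, and correlations of all orders are used to find the set. We borrow the idea of separating modes through distinct eigenvalues. In our problem the dynamics and the set are both unknown, and the dynamics is obtained from the two-time function alone.

\section{Bounded detectors and the Brownian gyrator}
\label{sec:example}

By a \emph{linear system} we mean the stationary solution $x(t)\in\RR^D$ of
\begin{equation}
\dot x+Ax=\xi,\qquad \ave{\xi(t)\xi(t')^T}=\Sigma\,\delta(t-t'),
\end{equation}
with centred Gaussian noise. The eigenvalues $\lambda_1,\dots,\lambda_D$ of $A$ have positive real part and the stationary covariance is invertible. Unless otherwise stated, $\Sigma$ may be singular.

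We use coordinates in which the stationary covariance is the identity; they are unique up to an orthogonal transformation. Writing $A=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric, we have $\Sigma=2S$, and the time-reversed process has drift $A^T$. If $\Sigma>0$ and the variables are even under time reversal, the entropy production rate is (see e.g.~\cite{review})
\begin{equation}\label{eq:ep}
\sigma=\Tr(\Omega^TS^{-1}\Omega).
\end{equation}

A \emph{detector} is a bounded measurable function $f\ge0$ on $\RR^D$ which vanishes outside a bounded set and has $\int f\,dx>0$. The main example is the indicator of a bounded set of positive volume. The signal is $f(x(t))$, and
\[
C(t)=\ave{f(x(0))\,f(x(t))}.
\]

Let $R=e^{-tA}$ with $t>0$. The pair $w=(x,y)=(x(0),x(t))$ is Gaussian, with covariance $M(R)$ of determinant $F(R)>0$, where
\[
M(R)=\begin{pmatrix}I&R^T\\R&I\end{pmatrix},\qquad F(R)=\det(I-RR^T).
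\]
Therefore $C(t)=\Gamma(e^{-tA})$, with
\begin{equation}\label{eq:gamma}
\Gamma(R)=\frac{E(R)}{\sqrt{F(R)}},\qquad
E(R)=\frac1{(2\pi)^D}\iint f(x)f(y)\,e^{-\frac12 w\cdot M(R)^{-1}w}\,dx\,dy .
\end{equation}
The dot product is always bilinear, also for complex vectors.

Since the integral is over a bounded set, $E$ is holomorphic and \emph{single-valued} on the set of all complex matrices with $F\ne0$, and $E(0)>0$. The detector enters only through $E$, so it cannot remove or displace the branch points of the square root.

To see what this implies, suppose that $A$ has distinct eigenvalues, with spectral projectors $P_k$. We regard $F$, $E$ and $\Gamma$ as functions of $r\in\CC^D$ through $R=\sum_kr_kP_k$. The Taylor series $\Gamma=\sum_\alpha c_\alpha r^\alpha$ gives, for large $t$,
\begin{equation}\label{eq:modes}
C(t)=\sum_{\alpha\in\mathbb N^D}c_\alpha\,e^{-(\alpha\cdot\lambda)t}.
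\end{equation}
We shall often use the \emph{uniqueness of exponential expansions}. A non-zero finite sum $\sum_\mu p_\mu(t)e^{-\mu t}$, with polynomials $p_\mu$ and distinct exponents of common real part $a$, is not $o(e^{-at})$ as $t\to+\infty$. Hence an asymptotic expansion in such terms is unique. In particular, if the $\lambda_k$ are linearly independent over $\mathbb Q$, each $c_\alpha$ is the amplitude of a separate exponential in $C$.

On the $k$-th axis $F=1-\kappa_k^2r_k^2$, where $\kappa_k^2=\Tr(P_kP_k^T)$. Assume $\kappa_k\neq0$. On this axis $\Gamma$ is holomorphic for $|r_k|<1/|\kappa_k|$. It does not extend to a larger disc, because $E/\Gamma$ would then be a single-valued meromorphic square root of $F$ around the simple zero $r_k=1/\kappa_k$. Thus the amplitudes $c_{k,n}$ of the exponentials $e^{-n\lambda_kt}$ satisfy
\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}|c_{k,n}|^{1/n}=|\kappa_k|\qquad\text{for every detector.}
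\end{equation}

Consider now a gyrator, i.e. $D=2$ and $\Sigma>0$. Here $\kappa_1^2=\kappa_2^2=\kappa^2$ and
\begin{equation}\label{eq:F2}
F=(1-r_1r_2)^2-\kappa^2(r_1-r_2)^2 .
\end{equation}
Put $\cT=\lambda_1+\lambda_2$ and $\delta=\lambda_1-\lambda_2$. Comparing Eq.~\eqref{eq:F2} with $F(e^{-tA})\sim t^2\det(2S)$ at small $t$ gives $\kappa^2\delta^2=\cT^2-4\det S\ge0$. Since $\det A=\det S+\Omega_{12}^2$, Eq.~\eqref{eq:ep} becomes
\begin{equation}\label{eq:gyr}
\sigma=\cT\,\frac{|\kappa\delta|^2-\delta^2}{\cT^2-|\kappa\delta|^2}.
\end{equation}
This is an instance of the known relation between dissipation, oscillations and non-normality~\cite{nagayama}. A generic coordinate reveals $\lambda_1$ and $\lambda_2$. Equation~\eqref{eq:growth} supplies the missing number $|\kappa|$.

The two gyrators of Ref.~\cite{lucente} both have $\lambda_{1,2}=(5\pm\sqrt{13})/3$. The equilibrium one has $\kappa^2=1$. The other has, in its original coordinates, drift $\frac13\left(\begin{smallmatrix}8&2\\2&2\end{smallmatrix}\right)$ and temperatures $1/5$ and $1/2$. This gives $\kappa^2=3475/3367$, and Eq.~\eqref{eq:gyr} returns the value $\sigma=0.12$ reported there. By Eq.~\eqref{eq:growth}, no choice of two detectors can make their autocorrelations coincide.

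\section{An identification theorem for linear systems}
\label{sec:two}

Let $Au_k=\lambda_ku_k$ and $A^Tv_k=\lambda_kv_k$ define the right and left eigenvectors. We call a linear system \emph{generic} if $D\ge2$, $\Sigma>0$, and the following conditions hold.
\begin{itemize}
\item[(G1)] The eigenvalues are linearly independent over $\mathbb Q$.
\item[(G2)] The eigenvectors can be normalised by $u_k\cdot u_k=v_k\cdot v_k=1$, and no principal minor of the matrix $G_{kl}=v_k\cdot v_l$ vanishes.
\item[(G3)] The entries of $G$ and of $H_{kl}=u_k\cdot u_l$ are non-zero. If $D\ge3$, the $D(D-1)$ numbers $G_{kl}^4$, $H_{kl}^4$ with $k<l$ are distinct.
\end{itemize}
Lebesgue-almost every stable pair $(A,\Sigma)$ with $\Sigma>0$ and $D\ge2$ is generic (Appendix~\ref{app:generic}). For $D=2$ the conditions say that the system is out of equilibrium, that $\lambda_1/\lambda_2\notin\mathbb Q$, and that $S$ is not a multiple of the identity. The dissipating gyrator above is generic.

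\begin{theorem}\label{th:two}
Consider a linear system which is generic, or which has $A=A^T$ and satisfies (G1), with any detector $f$. Consider a second, arbitrary linear system, of dimension $D'$ and drift $A'$, with any detector $f'$ and autocorrelation $C'$. If $C-C'$ is constant on some interval of positive times, then $D'=D$ and there is a real orthogonal matrix $O$ such that
\[
A'=OAO^T\qquad\text{or}\qquad A'=OA^TO^T .
\]
In particular the two systems have the same entropy production rate.
\end{theorem}

Primes always refer to the second system. Because a constant is allowed, the connected autocorrelation is enough, and so is the power spectrum. The gain and offset of the instrument need not be known. The theorem also applies to the total signal of a Poisson number of independent copies, whose covariance is proportional to $C$.

\begin{proof}
Set $\Delta(t)=F(e^{-tA})$ and $\Delta'(t)=F(e^{-tA'})$. We show here that $\Delta'=\Delta$. Appendix~\ref{app:algebra} derives the conclusion from this identity.

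\emph{Separating the variables.} By analyticity, $C-C'$ equals a constant $c$ for all $t>0$. Let $A'=\sum_j\lambda'_jP'_j+N'$ be the Jordan decomposition, with $N'$ nilpotent. Choose a $\mathbb Z$-basis $\mu_1,\dots,\mu_n$ of the additive group generated by all the $\lambda_k$ and $\lambda'_j$, and write $\lambda_k=m_k\cdot\mu$ and $\lambda'_j=m'_j\cdot\mu$. For $(\tau,z)\in\mathcal X=\CC\times(\CC\setminus\{0\})^n$ define
\[
R=\sum_kz^{m_k}P_k,\qquad R'=e^{-\tau N'}\sum_jz^{m'_j}P'_j .
\]
On the curve $\tau=t$, $z_i=e^{-\mu_it}$ these matrices are $e^{-tA}$ and $e^{-tA'}$. We regard $F=F(R)$, $F'=F(R')$, $E(R)$ and $E'(R')$ as functions on $\mathcal X$.

Consider the non-empty open set where $\tau$ and all the $z^{m_k}$, $z^{m'_j}$ are small. There $\Gamma(R)-\Gamma'(R')-c$ is an absolutely convergent series $\sum_mp_m(\tau)z^m$. The $p_m$ are polynomials: each receives finitely many Taylor terms, since all the eigenvalues have positive real part. By Taylor's theorem, $\sum_mp_m(t)e^{-(m\cdot\mu)t}$ is the asymptotic expansion of $C-C'-c=0$. Its exponents are distinct, so all the $p_m$ vanish. On this open set we thus have
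\begin{equation}\label{eq:identity}
\frac{E}{\sqrt F}-\frac{E'}{\sqrt{F'}}=c .
\end{equation}

\emph{Turning around the branch locus.} Both terms of Eq.~\eqref{eq:identity} can be continued along any path in the connected set $\{FF'\neq0\}\subset\mathcal X$. Suppose that at some point $F=0$, $dF\ne0$ and $F'\ne0$. Continue the identity to the vicinity of this point, and then along a small circle around $\{F=0\}$. The first term changes sign and the second does not. Subtracting the two identities gives $E\equiv0$, which is false.

The polynomial $F(r)$ has no repeated factor. This is Lemma~\ref{lem:factor} for a generic system, while $F=\prod_k(1-r_k^2)$ if $A=A^T$. By (G1) the vectors $m_k$ are linearly independent, so $z\mapsto(z^{m_k})_k$ is a submersion and $F$ has no repeated factor on $\mathcal X$ either. Points with $dF\ne0$ are therefore dense in $\{F=0\}$. It follows that $F'$ vanishes on $\{F=0\}$, and by the Nullstellensatz $F$ divides $F'$ in $\CC[\tau,z_1^{\pm1},\dots,z_n^{\pm1}]$. Hence $V=\Delta'/\Delta$ is a finite sum of exponentials with polynomial coefficients. Clearly $V\to1$ as $t\to+\infty$.

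\emph{Going to negative times.} Continue Eq.~\eqref{eq:identity} in the complex $t$-plane, avoiding the zeros of $\Delta\Delta'$, and let $t\to-\infty$ along the real axis. Then $R^{-1}\to0$, so that
\[
|\Delta|\to\infty,\qquad M(R)^{-1}\to0,\qquad E\to(2\pi)^{-D}\Big(\int f\,dx\Big)^2>0 .
\]
The same holds for the second system. Therefore $c=0$, and $V=(E'/E)^2$ has a finite limit at $-\infty$. But $V-1$ tends to zero at $+\infty$, so it contains only decaying exponentials, and it can be bounded at $-\infty$ only if it vanishes. Thus $\Delta'=\Delta$.
\end{proof}

The next result does not assume that the competing model is linear.

\begin{theorem}\label{th:cm}
For a generic linear system and any detector, $C(t)$ is not of the form $\int_{[0,\infty)} e^{-at}\rho(da)$ with a positive measure $\rho$. Consequently, no square-integrable observable of a stationary continuous-time Markov process with detailed balance and even variables has the same connected autocorrelation.
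\end{theorem}

\begin{proof}
Suppose that $\rho$ exists. Its mass is $C(0^+)<\infty$. If the Laplace transform of a finite positive measure is $O(e^{-at})$, the measure is carried by $[a,\infty)$, and $e^{at}$ times the transform tends to the mass at $a$. Apply this to Eq.~\eqref{eq:modes}, removing the terms in order of increasing real part. We obtain $c_\alpha=\rho(\{\alpha\cdot\lambda\})$ when $\alpha\cdot\lambda$ is real, and $c_\alpha=0$ otherwise.

By (G2), $|\kappa_1|=1/|u_1\cdot v_1|>0$. If $\lambda_1$ is not real, then $c_{1,n}=0$ for all $n\ge1$, contradicting Eq.~\eqref{eq:growth}. If $\lambda_1$ is real, then $u_1$ and $v_1$ are real unit vectors. They are not parallel, because $u_1\cdot v_2=0\ne G_{12}$. Hence $|\kappa_1|>1$, and Eq.~\eqref{eq:growth} contradicts $0\le c_{1,n}\le C(0^+)$. The last assertion follows from the spectral theorem for a self-adjoint generator.
\end{proof}

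Theorem~\ref{th:cm} includes systems whose eigenvalues are all real, such as the dissipating gyrator of Ref.~\cite{lucente}, where no oscillating mode is present.

Three examples show the limits of Theorem~\ref{th:two}.
\begin{itemize}
\item Boundedness cannot be dropped. The slab $\{|x_1|<1\}$, in the original coordinates, gives signals with the same law for the two gyrators of Ref.~\cite{lucente}.
\item Some genericity is needed. Take $D=2$, $S=I$ and a disc centred at the origin. The law of the signal does not depend on $\Omega$, while $\sigma=2\Omega_{12}^2$. For $\Omega\ne0$ condition (G1) holds and (G2) fails.
\item The alternative $A^T$ is unavoidable, because time reversal preserves $C$.
\end{itemize}

\section{Beyond two times: the direction of time and the detector}
\label{sec:law}

By ergodicity, one infinite record determines the whole law of the signal. This law removes the remaining ambiguity and identifies the instrument as well.

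\begin{theorem}\label{th:law}
Consider a generic linear system with any detector $f$, and an arbitrary linear system with any detector $f'$. The two signals have the same finite-dimensional distributions if and only if $D'=D$ and there is a real orthogonal matrix $O$ such that
\[
A'=OAO^T,\qquad f'(Ox)=f(x)\ \text{ for almost every }x .
\]
\end{theorem}

The idea of the proof is related to the bridges of Ref.~\cite{lucente}. A bridge pinned at two points of the full phase space can show the asymmetry in time, but a scalar record does not seem to allow such pinning. With a bounded detector it can be achieved by analytic continuation. At a small negative time the Gaussian kernel grows with the distance, so the integrals concentrate on the points of the field of view which are farthest apart. In Appendix~\ref{app:law} we use these points as endpoints.

\begin{corollary}
For a generic system with $D\ge3$, the signal of every detector is irreversible in law. For a generic system with $D=2$, the signal is reversible if and only if $f$ is invariant, almost everywhere, under the reflection in one of the two principal axes of $S$.
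\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:law} with $A'=A^T$ and $f'=f$. The signal is reversible exactly when some orthogonal $O$ satisfies $OAO^T=A^T$ and $f\circ O=f$. Such an $O$ maps $u_k$ to $\pm v_k$, so $G_{kl}^2=H_{kl}^2$, which (G3) excludes for $D\ge3$. For $D=2$, $O$ must commute with $S$ and reverse $\Omega\neq0$. The solutions are the two reflections in the statement.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For a generic linear system, the autocorrelation of any bounded detector fixes the entropy production, and the law of the signal fixes both the system and the detector up to a change of coordinates. This agrees with the fact that coarse-graining can only lower the Kullback--Leibler estimate of the entropy production~\cite{crisanti,lucente}. A generic gyrator with a mirror-symmetric detector illustrates the difference. Its signal is reversible, so that estimate is zero, and yet its autocorrelation determines $\sigma>0$ among linear systems with bounded detectors.

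These are statements of identifiability. The proofs use analytic continuation, and no stability estimate can be uniform in the detector, since long boxes approximate the slab of Section~\ref{sec:two}. We have not determined how much data is needed for a field of view of given size, nor whether (G1) can be weakened.

\appendix

\section{Generic systems}
\label{app:generic}

With normalised eigenvectors, $P_k=\kappa_ku_kv_k^T$, where $\kappa_k=1/(u_k\cdot v_k)$. Biorthogonality gives
\begin{equation}\label{eq:GH}
(G^{-1})_{kl}=\kappa_kH_{kl}\kappa_l .
\end{equation}
Put $s_k=\kappa_kr_k$ and $s=\operatorname{diag}(s_k)$. The Cauchy--Binet formula yields
\begin{equation}\label{eq:CB}
F=\det(I-sGsH)=\sum_{|\cI|=|\cJ|}(-1)^{|\cI|}\,G_{\cI\cJ}H_{\cI\cJ}\,s_\cI s_\cJ .
\end{equation}
Here $\cI,\cJ\subset\{1,\dots,D\}$, the symbols $G_{\cI\cJ}$ and $H_{\cI\cJ}$ denote minors, and $s_\cI=\prod_{k\in\cI}s_k$. On the coordinate plane $(k,l)$ this reduces to
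\begin{equation}\label{eq:plane}
1-s_k^2-s_l^2-2G_{kl}H_{kl}s_ks_l+(1-G_{kl}^2)(1-H_{kl}^2)s_k^2s_l^2 .
\end{equation}

Let us check that almost every system is generic. Each requirement in (G2) and (G3) is the non-vanishing of a rational function of the eigenvectors, and none of these functions is identically zero. Indeed, take a real basis with Gram matrix $G=I+\epsilon W$, where $W$ has zero diagonal. Then
\[
H_{kl}=-\epsilon W_{kl}+\epsilon^2(W^2)_{kl}+O(\epsilon^3)\qquad(k\ne l).
\]
Non-zero entries $W_{kl}$ of distinct moduli meet every requirement except possibly $G_{kl}^4\ne H_{kl}^4$. For $D\ge3$ this last one is met by taking $W_{kl}=0\ne(W^2)_{kl}$.

Together with (G1), this confines the exceptional matrices $A$ to countably many proper algebraic subvarieties, a set of measure zero. Finally, a pair $(A,\Sigma)$ in arbitrary coordinates corresponds diffeomorphically to its stationary covariance together with its drift in our coordinates. So the exceptional pairs have measure zero too.

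\begin{lemma}\label{lem:factor}
For a generic system, $F(r)$ is irreducible if $D\ge3$, and is the product of two distinct irreducible polynomials if $D=2$.
\end{lemma}

\begin{proof}
For $D=2$, the factors in Eq.~\eqref{eq:F2} are $1-r_1r_2\pm\kappa(r_1-r_2)$. They are distinct and irreducible because $\kappa^2=1/(1-G_{12}^2)\notin\{0,1\}$.

For $D\ge3$, view \eqref{eq:plane} as a quadratic in $s_k$. Its coefficients have no common zero, since $G_{kl}H_{kl}\ne0$. Its discriminant is
\[
4\,[1-(1-G_{kl}^2)s_l^2]\,[1-(1-H_{kl}^2)s_l^2],
\]
which is not a square, since $G_{kl}^2\ne H_{kl}^2$. So \eqref{eq:plane} is irreducible.

If $F=F_1F_2$, then on each coordinate plane one factor is constant. Hence the same factor, say $F_1$, is proportional to $1-s_k^2$ on every axis. Since $F$ has degree two in each variable, $F_2$ is constant.
\end{proof}

\section{From the determinant to the drift}
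\label{app:algebra}

We complete the proof of Theorem~\ref{th:two}, starting from $\Delta'=\Delta$. The first system is generic until the last subsection.

\subsection{Dimension and eigenvalues}

As $t\to0$, $\Delta\sim t^D\det\Sigma$ and $\Delta'=O(t^{D'})$. Thus $D'\le D$.

List the eigenvalues of $A'$ with multiplicity. The expansion
\[
\det(I-R'R'^T)=\sum_j(-1)^j\Tr\big[(\Lambda^jR')(\Lambda^jR')^T\big]
\]
shows that every exponent in $\Delta'$ has the form $\sum_{i\in\cI}\lambda'_i+\sum_{j\in\cJ}\lambda'_j$ with $|\cI|=|\cJ|$. The exponents $2\lambda_k$ occur in $\Delta$ and are independent over $\mathbb Q$. Hence $D'=D$, and the $\lambda'_j$ form a basis of the rational span of the $\lambda_k$.

Write $2\lambda_k=\sum_jn_{kj}\lambda'_j$. The matrix $(n_{kj})$ is invertible, with entries in $\{0,1,2\}$ and even row sums. The exponent of largest real part is $2\Tr A=2\Tr A'$, so every column sums to $2$. By \eqref{eq:plane} the exponents $\lambda_k+\lambda_l$ also occur, so all entries of a column have the same parity.

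An odd column is impossible for $D\ge3$, as its sum would exceed $2$. For $D=2$ it would force all four entries to equal $1$, contradicting invertibility. Thus $(n_{kj}/2)$ is a permutation matrix, and we may take $\lambda'_k=\lambda_k$. By (G1), $F'(r)=F(r)$ as polynomials.

\subsection{Eigenvectors}

The coefficient of $r_k^2$ gives $\Tr(P'_kP_k'^T)=\kappa_k^2\ne0$. So the eigenvectors of $A'$ can be normalised too, and we can choose their signs so that $\kappa'_k=\kappa_k$. Comparing the coefficients of \eqref{eq:plane}, we find for each pair $e=\{k,l\}$ that
\[
(G'_e,H'_e)=\epsilon_e(G_e,H_e)\quad\text{or}\quad(G'_e,H'_e)=\epsilon_e(H_e,G_e),\qquad\epsilon_e=\pm1 .
\]
In the second case we say that $e$ is swapped. For $D=2$, Eq.~\eqref{eq:GH} gives $H_e^2=G_e^2$, so $G'_e=\pm G_e$ in either case.

Let $D\ge3$, and label by $1,2,3$ the sides $lm$, $kl$, $km$ of a triangle. The coefficient of $s_k^2s_ls_m$ in Eq.~\eqref{eq:CB} is $2(G_1-G_2G_3)(H_1-H_2H_3)$. The products $G_eH_e$ agree for the two systems, so
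\[
\theta_1=G_1H_2H_3+H_1G_2G_3
\]
agrees too, and so do its cyclic permutations $\theta_2$ and $\theta_3$.

Suppose that some but not all sides are swapped. Swapping all three leaves the $\theta_i$ unchanged, so we may assume that only side $1$ is swapped. Then
\begin{align*}
0=\theta_1^2-\theta_1'^2&=(G_1^2-H_1^2)(H_2^2H_3^2-G_2^2G_3^2),\\
0=\theta_2^2-\theta_2'^2&=(H_1^2-G_1^2)(G_2^2H_3^2-H_2^2G_3^2).
\end{align*}
These equations imply $G_2^4=H_2^4$, against (G3). Hence all pairs are swapped or none is. Replacing $A'$ by $A'^T$ if necessary, assume that none is.

Now $\theta'_i=\epsilon_1\epsilon_2\epsilon_3\theta_i$. We cannot have $\theta_1=\theta_2=0$, which would give $G_3^2=H_3^2$. So the product of the signs around each triangle is $1$, and therefore $\epsilon_{kl}=\epsilon_k\epsilon_l$ for suitable signs $\epsilon_k$.

In every dimension we can thus change the signs of the $v'_k$ to obtain $G'=G$. The linear map $v_k\mapsto v'_k$ is then complex orthogonal, and it solves
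\[
WA=A'W,\qquad WA^T=A'^TW .
\]
These are real linear equations with an invertible complex solution, so they have an invertible real solution $W$. The matrix $W^TW$ commutes with $A$. Hence $O=W(W^TW)^{-1/2}$ is real orthogonal and $A'=OAO^T$. Equation~\eqref{eq:ep} is invariant under orthogonal conjugation and transposition, so $\sigma'=\sigma$.

\subsection{The equilibrium case}

Let $A=A^T$ satisfy (G1). As before, $D'=D$ and the $\lambda'_j$ form a basis of the rational span of the $\lambda_k$. They are therefore real, and $G'$ and $H'$ are positive definite.

By Eq.~\eqref{eq:CB}, $\Delta'$ contains the $2^D$ terms with $\cI=\cJ$. Since $\Delta=\prod_k(1-e^{-2\lambda_kt})$ has exactly $2^D$ terms, $\Delta'$ has no others. Thus $G'_{kl}H'_{kl}=0$ for $k\ne l$. The diagonal of $G'G'^{-1}=I$ and Eq.~\eqref{eq:GH} now give $\kappa_k'^2=1$, so $u'_k=\pm v'_k$ and $A'$ is symmetric. Finally, the positive numbers $\lambda_k$ and $\lambda'_k$ have the same subset sums, so they coincide up to order. This ends the proof of Theorem~\ref{th:two}.

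\section{Proof of Theorem~\ref{th:law}}
\label{app:law}

Sufficiency is clear. Assume that the two laws agree. By Theorem~\ref{th:two} we may suppose that $A'=A$ or $A'=A^T$. For $D=2$, a reflection $J$ in a principal axis of $S$ satisfies $JAJ=A^T$, so we may take $A'=A$. We shall prove that $A'=A$ in all cases, and that $f'(x)=f(x)$ or $f'(x)=f(-x)$.

Note that $S$ is not a multiple of $I$. Otherwise either $\Omega=0$, against (G1), or $A$ has an eigenvector $u$ with $\Omega u=i\omega u$ and $\omega\neq0$. Then $u\cdot u=0$, against (G2).

\subsection{Sources and sinks}

Let $\cA$ be the algebra of real polynomials in $A$, and let $\cA_\CC=\{\sum_kr_kP_k\}$ be its complexification. For $R\in\cA_\CC$, put $R'=R$ if $A'=A$, and $R'=R^T$ otherwise. Let $\gamma$ denote the standard Gaussian measure, and also its density. When $F(R)\neq0$, define
\[
k_R(x,y)=e^{Q_R(w)},\qquad Q_R(w)=\tfrac12\,w\cdot[I-M(R)^{-1}]w .
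\]
Equivalently,
\begin{equation}\label{eq:Q}
Q_R(x,y)=\tfrac12|y|^2-\tfrac12(y-Rx)\cdot(I-RR^T)^{-1}(y-Rx).
\end{equation}
For $R=e^{-tA}$, the transition density with respect to $\gamma$ is the Mehler kernel $F^{-1/2}k_R$. We have
\begin{equation}\label{eq:sym}
k_R(-x,y)=k_R(x,-y)=k_{-R}(x,y),\qquad k_{R^T}(x,y)=k_R(y,x).
\end{equation}
For compactly supported measures write
\[
[m_0,R_1,m_1,\dots,R_n,m_n]=\int\prod_{i=1}^nk_{R_i}(x_{i-1},x_i)\prod_{i=0}^nm_i(dx_i).
\]
Put $m=f\gamma$ and $m'=f'\gamma$. The multi-time correlations of the two signals agree, and the factors $F^{-1/2}$ are the same on both sides. Therefore
\begin{equation}\label{eq:chain}
[m,R_1,m,\dots,R_n,m]=[m',R'_1,m',\dots,R'_n,m']
\end{equation}
for $R_i=e^{-t_iA}$. Uniqueness of exponential expansions and analytic continuation, applied to one variable at a time, extend this to all $R_i\in\cA_\CC$ with $F(R_i)\ne0$.

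Let $m_e$ and $m_o$ be the even and odd parts of $m$. By Eq.~\eqref{eq:sym}, the identity \eqref{eq:chain} persists when $(m,m')$ is replaced by $(m_e,m'_e)$ in any set of positions. The sets $K=\supp m_e$ and $K'=\supp m'_e$ are compact, symmetric and of positive volume.

We call \emph{sources} the members of the smallest family of pairs $(\nu,\nu')$ of even probability measures, on $K$ and $K'$, with the following properties. It contains the normalised pair $(m_e,m'_e)$. It is closed under weak limits. It is closed under the operation
\begin{equation}\label{eq:step}
\nu(dy)\ \longmapsto\ \frac{m_e(dy)\int k_R(x,y)\,\nu(dx)}{[\nu,R,m_e]},\qquad R\in\cA,\ F(R)\ne0,
\end{equation}
performed together with its primed version on $\nu'$. The kernel is positive for every such $R$, whatever the sign of $F(R)$. \emph{Sinks} $(\eta,\eta')$ are defined in the same way, with the two arguments of the kernels exchanged.

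Every source and every sink satisfy
\begin{equation}\label{eq:pinned}
[\nu,R_1,m,\dots,m,R_n,\eta]=[\nu',R'_1,m',\dots,m',R'_n,\eta'],
\end{equation}
again with even parts allowed in any position. To see this, take first the initial sink. The identities hold for the initial source, and pass to weak limits because the kernels are continuous. They also survive the operation \eqref{eq:step}, since the equality of its two normalising constants is one of them. So these constants agree for all sources, and symmetrically for all sinks. The same argument then applies with any sink.

\subsection{A completeness lemma}

\begin{lemma}\label{lem:complete}
Let $\nu$ be an even probability measure and $\rho$ an even finite signed measure, both of compact support. If $[\nu,R,\rho]=0$ for all small $R\in\cA$, then $\rho=0$. The same holds for $[\rho,R,\nu]$.
\end{lemma}

\begin{proof}
The second statement follows from the same argument applied to $A^T$. For the first, we write the hypothesis as the vanishing of a convolution, in the manner of Wiener's Tauberian theorem. Set
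\[
\phi(\zeta)=e^{-\zeta\cdot\zeta/2}\int e^{-i\zeta\cdot y}\,\frac{\rho(dy)}{\gamma(y)},\qquad
\psi(\zeta)=e^{-\zeta\cdot\zeta/2}\int e^{\zeta\cdot x}\,\nu(dx),
\]
and $L(R)=\int_{\RR^D}\phi(\zeta)\,\psi(R^T\zeta)\,d\zeta$. The function $L$ is holomorphic in the tube $\|\operatorname{Im}R\|<1$ of $\cA_\CC$. For small real $R$, the Fourier representation of the Gaussian density of mean $Rx$ and covariance $I-RR^T$ gives
\[
L(iR)=(2\pi)^DF(R)^{-1/2}\,[\nu,R,\rho]=0 .
\]
Hence $L$ vanishes identically, and in particular on $\cA$.

Write $\RR^D=V_1\oplus\dots\oplus V_d$, where the $V_j$ are the real eigenlines and eigenplanes of $A^T$. The invertible elements of $\cA$ form an abelian group isomorphic to $\mathcal U\times\RR^d$. The compact factor $\mathcal U=\{R\in\cA:|r_k|=1\text{ for all }k\}$ is a product of groups $\{\pm1\}$ and circles, one for each $V_j$.

The action $\zeta\mapsto R^T\zeta$ is simply transitive on the vectors with no zero component in this decomposition. Identify these vectors with the group; Lebesgue measure becomes $|\det|$ times Haar measure. The functions $\Phi=|\det|^{1/2}\phi$ and $\Psi=|\det|^{1/2}\psi$ are integrable on the group, with exponential decay along $\RR^d$. Taking the Fourier transform of $L=0$ we get
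\[
\widehat\Phi(\bar\chi,-p)\,\widehat\Psi(\chi,p)=0
\]
for all characters $\chi$ of $\mathcal U$ and all $p\in\RR^d$. Both factors are real-analytic in $p$. If $\chi(-I)=-1$, the first factor vanishes because $\phi$ is even. To conclude that $\phi=0$, and hence $\rho=0$, it suffices to find, for each $\chi$ with $\chi(-I)=1$, a vector $\zeta$ such that
\begin{equation}\label{eq:nonzero}
\int_{\mathcal U}\chi(U)\,\psi(U^T\zeta)\,dU\ne0 .
\end{equation}

If $V_1$ is the line through $v_1$, put $b=v_1$. If it is the plane spanned by $\operatorname{Re}v_1$ and $\operatorname{Im}v_1$, put $b=\operatorname{Im}v_1$. In the latter case $v_1\cdot v_1=1$ shows that the orbit of $b$ is a non-circular ellipse with minor semi-axis $b$. In both cases $|U^Tb|$ is minimal only when $U^Tb=\pm b$.

The vector $b$ is not orthogonal to any other $V_j$. Indeed, for an eigenvector $v_l$ associated with $V_j$, the product $b\cdot v_l$ equals $G_{1l}$ or $(G_{1l}\pm G_{\bar1l})/2i$, where $\bar1$ labels the conjugate eigenvalue. It is non-zero by (G3).

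Choose non-zero vectors $b_j\in V_j$ and put $\zeta_\epsilon=b+\epsilon\sum_{j>1}b_j$. Then
\[
|U^T\zeta_\epsilon|^2=|U^Tb|^2+2\epsilon\sum_{j>1}U^Tb\cdot U^Tb_j+O(\epsilon^2).
\]
A non-zero linear form has a unique minimum on an ellipse or on a pair of opposite points. So, as $\epsilon\downarrow0$, the minimisers in $\mathcal U$ accumulate only at one pair $\pm U_*$. Fix $\epsilon$ so small that $|\chi(U)-\chi(U_*)|<1/2$ at all minimisers. As $\tau\to\infty$, the positive weight
\[
\psi(\tau U^T\zeta_\epsilon)=\exp\big[-\tau^2|U^T\zeta_\epsilon|^2/2+O(\tau)\big]
\]
concentrates on them. Thus \eqref{eq:nonzero} holds for $\zeta=\tau\zeta_\epsilon$ with $\tau$ large.
\end{proof}

\subsection{Pinning at finitely many points}

A source or sink is \emph{finite} if both its measures have finite support.

\begin{lemma}\label{lem:finite}
There is a finite sink, and there are two finite sources $(\nu_1,\nu'_1)$ and $(\nu_2,\nu'_2)$ with $\nu_1\ne\nu_2$.
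\end{lemma}

\begin{proof}
For $B\in\cA$ with $B+B^T$ invertible, put $q_B(z)=z\cdot(B+B^T)^{-1}z$. For $R=e^{\epsilon B}$ and $\epsilon\downarrow0$, Eq.~\eqref{eq:Q} gives
\[
k_R(x,y)=\exp\big[q_B(y-x)/(2\epsilon)+O(1)\big]
\]
uniformly on compact sets. The same holds for $R^T$. Apply \eqref{eq:step} to a source $(\nu,\nu')$ and take a limit along a subsequence. By Laplace's principle, the new first measure is carried by the $y$-components of the maximisers of $q_B(y-x)$ on $\supp\nu\times K$. The same holds with primes.

We claim that, for a fixed compact set $Z$ and almost every $B$, the function $q_B$ has finitely many maximisers on $Z$. We use the envelope argument~\cite{danskin}. The function $B\mapsto\max_Zq_B$ is locally Lipschitz, hence differentiable almost everywhere. Where it is differentiable, $\nabla_Bq_B(z)$ is the same for all maximisers $z$. Writing $\zeta=(B+B^T)^{-1}z=\sum_k\zeta_kv_k$, this means that they all give the same numbers
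\[
\zeta\cdot P_k\zeta=\zeta_k\sum_lG_{kl}\zeta_l,\qquad k=1,\dots,D .
\]
These quadratic forms have no common zero $\zeta\ne0$ in $\CC^D$, since the principal minor of $G$ indexed by $\{k:\zeta_k\neq0\}$ would vanish. They therefore define a proper map $\CC^D\to\CC^D$. Its fibres are compact affine varieties, hence finite. This proves the claim.

Start from the initial source, with $B$ near $I$ so that $q_B$ is positive definite. The identity $q_B(y-x)=2q_B(x)+2q_B(y)-q_B(x+y)$ shows that the maximisers on $K\times K$ have $x=-y$, with $y$ maximising $q_B$ on $K$. Choosing $B$ so that the claim holds for both $K$ and $K'$, we obtain a finite source $(\nu_1,\nu'_1)$. A finite sink is obtained in the same way.

Suppose that $\supp\nu_1$ contains points $p_1\ne\pm p_2$. Apply Lemma~\ref{lem:complete} to $\delta_{p_1}+\delta_{-p_1}-\delta_{p_2}-\delta_{-p_2}$. It provides an $R$ for which the even function $\varphi(y)=\int k_R(x,y)\,m_e(dx)$ has $\varphi(p_1)\ne\varphi(p_2)$. Repeat the construction from the source whose first measure is proportional to $\varphi m_e$, with the same $B$ and the same subsequence. Since $x=-y$ in the limit, we get a finite source with $\nu_2\propto\varphi\nu_1$, and $\nu_2\neq\nu_1$.

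Otherwise $\supp\nu_1=\{p,-p\}$. We look for $B$ such that
\begin{equation}\label{eq:escape}
\max_{y\in K}q_B(y-p)>4|q_B(p)| .
\end{equation}
Take $B=\pm(A-aI)$ with real $a$, so that $q_B(z)=\pm\frac12z\cdot(S-aI)^{-1}z$. There are two cases.
\begin{itemize}
\item If $p$ is orthogonal to an eigenspace of $S$, let $a$ tend to its eigenvalue. Then $q_B(p)$ stays bounded, while $|q_B(y-p)|\to\infty$ for almost every $y$.
\item If not, $q_B(p)$ vanishes for some $a$ strictly between two consecutive distinct eigenvalues of $S$. For this $a$, $q_B(y-p)\ne0$ for almost every $y$.
\end{itemize}
Since $K$ has positive volume, a suitable sign gives \eqref{eq:escape} in both cases.

Condition \eqref{eq:escape} is open. We can therefore perturb $B$ so that the claim also holds for $K-\supp\nu_1$ and $K'-\supp\nu'_1$. The construction applied to $(\nu_1,\nu'_1)$ then gives a finite source $(\nu_2,\nu'_2)$. By \eqref{eq:escape}, $\nu_2$ has no mass at $\pm p$.
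\end{proof}

\subsection{Matching the points}

\begin{lemma}\label{lem:Q}
Let $w,\tilde w\in\RR^{2D}$. For $D\ge3$, $Q_R(w)=Q_R(\tilde w)$ holds identically in $R\in\cA_\CC$ if and only if $\tilde w=\pm w$. For $D=2$ it holds if and only if $\tilde w\in\{\pm w,\pm\widehat Jw\}$, where $\widehat J(x,y)=(Jy,Jx)$.
\end{lemma}

\begin{proof}
Sufficiency holds because $Q_R$ is even and the orthogonal involution $\widehat J$ commutes with $M(R)$. Conversely, multiplying the identity by $F$ shows that
\[
(w-\tilde w)\cdot\operatorname{adj}M(R)\,(w+\tilde w)=0\qquad\text{on }\{F=0\}.
\]
There the adjugate is symmetric of rank at most one. Hence, on each irreducible component of $\{F=0\}$, one of the two polynomials $(w\pm\tilde w)\cdot\operatorname{adj}M(R)\,(w\pm\tilde w)$ vanishes identically.

At $R=\pm u_kv_k^T$, $F$ has a simple zero along the $k$-th axis. The kernel of $M(R)$ is then one-dimensional, spanned by $(v_k,\mp u_k)$, and the adjugate is a non-zero multiple of the tensor square of this vector. These $2D$ vectors span $\CC^{2D}$. For $D\ge3$ there is only one component, by Lemma~\ref{lem:factor}. So one of $w\pm\tilde w$ is orthogonal to all these vectors, and vanishes.

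For $D=2$, choose signs so that $Ju_k=v_k$. The vectors $(v_k,u_k)$ span one eigenspace of $\widehat J$, and the vectors $(v_k,-u_k)$ span the other. The determinants of $M(R)$ on these eigenspaces are non-constant, so they are the two irreducible factors of $F$. The previous argument, applied to each factor, shows that the projections of $w$ and $\tilde w$ on each eigenspace agree up to sign. This is the assertion.
\end{proof}

All the rational functions $R\mapsto Q_R(w)$ vanish at $R=0$, so two distinct ones have a non-constant difference. Exponentials of finitely many such functions are linearly independent. This is classical. Restrict to a generic line, take a shortest relation with rational coefficients, divide by one term and differentiate. The result is a shorter non-trivial relation, because the exponential of a non-constant rational function is not rational.

Fix a finite sink $(\eta,\eta')$, and let $(\nu,\nu')$ be either source of Lemma~\ref{lem:finite}. The case $n=1$ of Eq.~\eqref{eq:pinned}, namely $[\nu,R,\eta]=[\nu',R',\eta']$, is a relation among such exponentials. Both sides must therefore give the same weight to each class of points described in Lemma~\ref{lem:Q}.

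Let $D\ge3$. If $A'=A^T$, evenness and Eq.~\eqref{eq:sym} give $\nu\otimes\eta=\eta'\otimes\nu'$. Then $\nu_1=\eta'=\nu_2$, a contradiction. So $A'=A$ and $\nu\otimes\eta=\nu'\otimes\eta'$.

Let $D=2$, where $A'=A$ already. Denoting by $J\nu$ the reflected measure, we obtain
\[
J\nu\otimes\eta+\eta\otimes J\nu=J\nu'\otimes\eta'+\eta'\otimes J\nu' .
\]
The marginals give $J\nu+\eta=J\nu'+\eta'$. It follows that $(J\nu-\eta)^{\otimes2}=(J\nu'-\eta')^{\otimes2}$, so these two differences agree up to sign. Hence either $(\nu,\eta)=(\nu',\eta')$ or $J\nu=\eta'$. The second option holds for at most one of $\nu_1$ and $\nu_2$.

In all cases $A'=A$, and there are a source with $\nu'=\nu$ and a sink with $\eta'=\eta$.

\subsection{Recovering the detector}

For this source and sink, Eq.~\eqref{eq:pinned} gives
\[
[\nu,R_1,m,R,m,R_2,\eta]=[\nu,R_1,m',R,m',R_2,\eta].
\]
Apply Lemma~\ref{lem:complete} in $R_1$ and then in $R_2$. The part of $k_R\,(m\otimes m-m'\otimes m')$ which is even in each variable must vanish:
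\[
(k_R+k_{-R})(m_e\otimes m_e-m'_e\otimes m'_e)+(k_R-k_{-R})(m_o\otimes m_o-m'_o\otimes m'_o)=0 .
\]
Taking $R=0$ gives $m'_e=m_e$, since both measures are positive. For $R=I/2$, the factor $k_R-k_{-R}$ is a positive function times $\sinh(2x\cdot y/3)$, which is non-zero almost everywhere. Hence $m'_o=\pm m_o$. This means that $f'(x)=f(x)$ almost everywhere, or $f'(x)=f(-x)$ almost everywhere. Since $-I$ commutes with $A$, Theorem~\ref{th:law} follows.

\end{document}
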